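\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assume}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\post}{\hat{\rho}_\lambda}
\newcommand{\dd}{\mathrm{d}}

\title{A short proof of the misclassification bounds\\
for PAC-Bayesian sparse deep learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mai (2024) proved an oracle inequality of order $1/n$ for the
misclassification error of a Gibbs posterior on sparse deep networks, built
from the hinge loss and a spike-and-slab prior. We give a short,
self-contained proof. A volume estimate bounds the posterior density at every
point, and the inequality $e^u\le 1+u+u^2$ then bounds its expectation. No
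Kullback--Leibler divergence or variational formula is involved. The argument
shows that the low-noise assumption of the original theorem is unnecessary,
and it lowers the leading constant. The same computation gives the slow rate
and the bounds for a single draw from the posterior.
\end{abstract}

\section{Introduction}

Sparse deep networks have become a standard object of nonparametric
statistics. Their risk in regression has been studied for least squares
\citep{schmidt}, for spike-and-slab posteriors \citep{polson} and for
variational approximations \citep{cherief}. More recent PAC-Bayesian work
treats dependent observations \citep{kengne} and complexity measures from
singular learning theory \citep{wang}.

For binary classification, \citet{mai} analysed the Gibbs posterior associated
with the hinge loss. The main result of that paper, its Theorem~3, is a
fast-rate oracle inequality under a low-noise assumption. Its proof, the only
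one we know of, follows the PAC-Bayesian scheme of \citet{catoni},
\citet{arc} and \citet{cottet}. It imports five lemmas: Bernstein's inequality,
the Donsker--Varadhan formula, a divergence bound for an auxiliary
distribution, a layerwise perturbation bound for networks, and a deviation
bound for the empirical error of the oracle. The slow rate and the two
single-draw results are derived separately.

This note obtains all four results from one observation. The prior gives
enough mass to a small neighbourhood of \emph{every} parameter, not only of
the oracle. Hence the posterior density never exceeds $e^K$, where $K$ is the
complexity term of the theorem. At the cost of this factor, the inverse
temperature $\lambda$ can be replaced in the analysis by any smaller number.
Once that number is small, the variance of the zero--one loss is absorbed in
the leading constant, and no noise condition is needed. The proof has one
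auxiliary lemma, proved below, and one exceptional event.

The ingredients have precedents. The closest is \citet{maurer}, who bounds the
Gibbs density through the prior mass of sublevel sets of the empirical risk,
in order to control the generalization gap at low temperature. Treating the
numerator and the normalizing constant of a posterior separately is classical;
see \citet{syring} for Gibbs posteriors. It is also known that oracle
inequalities with leading constant above one can have fast rates without a
Bernstein condition on the excess loss \citep{lecue,zhiv}. The bounds of
\citet{catoni} for the zero--one loss include inequalities of this kind, with
a leading factor tied to $\lambda/n$. The device of shrinking a convex set
towards one of its points is borrowed from \citet{blum}, and Lipschitz bounds
in the network weights are standard \citep{schmidt,cherief}. Our contribution
is to combine these ideas into a direct proof, at the value of $\lambda$
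prescribed by Mai and with one hypothesis fewer.

Section~\ref{sc_problem} recalls the setting, Section~\ref{sc_results} states
the results, and Section~\ref{sc_proof} proves them.

\subsubsection*{Notations}
We write $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for the usual vector norms, and
$(u)_+=\max(u,0)$. The symbol $\E$ denotes expectation over the sample.
Results of \citet{mai} are numbered as in the arXiv version.

\section{Problem and method}
\label{sc_problem}

\subsection{Problem statement}

The sample consists of independent pairs
$(x_i,Y_i)\in[-1,1]^d\times\{-1,1\}$, $i=1,\dots,n$. The cube $[-1,1]^d$ is the
input domain used in the notation and the proofs of \citet{mai}. For a score
function $f_\theta$, set
\[
\ell_i(\theta)=\mathbf 1\{Y_i\ne \operatorname{sign} f_\theta(x_i)\},
\qquad
R(\theta)=\frac1n\sum_{i=1}^n\E\,\ell_i(\theta).
\]
For identically distributed data, $R(\theta)$ is the probability of
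misclassifying a new observation. The definition also covers fixed designs. As
in Mai's proofs, a zero score counts as an error; any other convention would
work equally well.

\subsection{Deep neural networks}

Fix a depth $L\ge3$, a width $D\ge d$ and an activation $\rho$, applied
coordinatewise. The network is
\[
x^{(0)}=x,\qquad
x^{(k)}=\rho(A_kx^{(k-1)}+b_k)\quad(1\le k<L),\qquad
f_\theta(x)=A_Lx^{(L-1)}+b_L,
\]
with hidden layers in $\mathbb R^D$ and a real output. The vector $\theta$
lists the $T\le LD(D+1)$ entries of the $A_k$ and $b_k$. Given $C_B\ge2$ and
$1\le S\le T$, let $\Theta$ be the set of $\theta\in[-C_B,C_B]^T$ with at most
$S$ nonzero coordinates.

\subsection{EWA procedure and sparsity prior}

The set $\Theta$ is the union of the $\binom TS$ cubes
\[
Q_I=\{\theta\in[-C_B,C_B]^T:\ \theta_j=0\text{ for }j\notin I\},
\qquad I\subset\{1,\dots,T\},\quad |I|=S.
\]
The spike-and-slab prior $\pi$ picks one of these cubes uniformly, and then a
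uniform point in it. For $\lambda>0$, the Gibbs posterior, or exponentially
weighted aggregate (EWA), is $\post(\dd\theta)=g(\theta)\pi(\dd\theta)$, where
\[
g(\theta)=\frac{e^{-\lambda r_n^h(\theta)}}{Z},\qquad
Z=\int e^{-\lambda r_n^h}\,\dd\pi,\qquad
r_n^h(\theta)=\frac1n\sum_{i=1}^n\bigl(1-Y_if_\theta(x_i)\bigr)_+ .
\]

\section{Main results}
\label{sc_results}

\subsection{Assumptions}

Let $\theta^*$ minimize $R$ over $\Theta$. Write $R^*=R(\theta^*)$ and
$r_n^*=n^{-1}\sum_i\mathbf 1\{Y_if_{\theta^*}(x_i)<0\}$. We keep the first two
assumptions of \citet{mai}.

\begin{assume}\label{as_act}
The activation $\rho$ is $1$-Lipschitz, and $|\rho(u)|\le|u|$ for all $u$.
\end{assume}

\begin{assume}\label{as_hinge}
For some constant $C'>0$, one has $r_n^h(\theta^*)\le(1+C')r_n^*$.
\end{assume}

Assumption~\ref{as_hinge} is read as holding almost surely;
Remark~\ref{rk_event} covers the case where it holds only on an event. Mai's
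third assumption is the low-noise condition: for some $C\ge1$,
\begin{equation}\label{eq_noise}
\frac1n\sum_{i=1}^n\E\bigl[(\ell_i(\theta)-\ell_i(\theta^*))^2\bigr]
\le C\,[R(\theta)-R^*]\qquad\text{for all }\theta\in\Theta.
\end{equation}
We do not assume it.

\subsection{General results}

Put
\[
\kappa=1+C',\qquad M=C_B(D+1),\qquad K=S\log\bigl(eTnM^L\bigr).
\]

\begin{theorem}\label{thm_main}
Let Assumptions~\ref{as_act} and~\ref{as_hinge} hold, and let
$0<\lambda\le n$, $0<\delta\le\kappa$ and $0<\epsilon<1$. With probability at
least $1-\epsilon$,
\[
\int R\,\dd\post\le(1+C'+\delta)R^*
+\max\Bigl\{\frac2\lambda,\frac{5\kappa^2}{\delta n}\Bigr\}
\Bigl(K+\log\frac1\epsilon\Bigr).
\]
The same bound holds for $R(\hat\theta)$, with probability at least
$1-\epsilon$ over the sample and a draw $\hat\theta\sim\post$.
\end{theorem}

The bounds of \citet{mai} are written in terms of the following quantity,
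which requires $D\ge2$:
\[
\Lambda=\log\Bigl(\frac{TnD^L[(d+1)L+1]}{S(D-1)}\Bigr).
\]

\begin{corollary}\label{cor_rates}
Let Assumptions~\ref{as_act} and~\ref{as_hinge} hold, and let $D\ge2$ and
$0<\epsilon<1$.
\begin{enumerate}
\item[(i)] (Slow rate.) If $\lambda=\sqrt n$, then with probability at least
$1-\epsilon$,
\[
\int R\,\dd\post\le(1+2C')R^*+c\,\frac{S\Lambda+\log(1/\epsilon)}{\sqrt n},
\]
where $c$ depends only on $C'$ and $C_B$.
\item[(ii)] (Fast rate.) If $\lambda=2n/(3C+2)$ for a number $C\ge1$, then
with probability at least $1-\epsilon$,
\[
\int R\,\dd\post\le(1+2C')R^*+c'\,\frac{S\Lambda+\log(1/\epsilon)}{n},
\]
where $c'$ depends only on $C$, $C'$ and $C_B$.
\end{enumerate}
Both bounds also hold for $R(\hat\theta)$, in the sense of
Theorem~\ref{thm_main}.
\end{corollary}

Part (ii) implies Mai's Theorem~3, which assumes \eqref{eq_noise}, has leading
constant $1+3C'$, and holds with probability $1-2\epsilon$. Part (i) implies
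Theorem~1 of that paper, and the single-draw statements imply its Theorems~2
and~5. We do not revisit its discussion of particular architectures or of
model selection.

\section{Proof}
\label{sc_proof}

\subsection*{Proof of the general bound}

\begin{proof}[\bf Proof of Theorem~\ref{thm_main}]
Set $t=\min\{\lambda/n,\ \delta/(3\kappa^2)\}$, so that $t\le t\kappa\le1/3$.
Fix $\theta\in\Theta$.

\medskip\noindent\textit{Step 1: a pointwise bound on the density.}
Let $\Delta=r_n^h(\theta)-r_n^h(\theta^*)$. Lemma~\ref{lem_Z} below states that
$Z\ge e^{-K-\lambda r_n^h(\theta_0)}$ for every $\theta_0\in\Theta$. The choices
$\theta_0=\theta$ and $\theta_0=\theta^*$ give
\[
g(\theta)\le e^K\min\{1,e^{-\lambda\Delta}\}\le e^{K-nt\Delta},
\]
because $0\le nt\le\lambda$. The hinge loss dominates the zero--one loss, so
$nr_n^h(\theta)\ge\sum_i\ell_i(\theta)$. Assumption~\ref{as_hinge} gives
$nr_n^h(\theta^*)\le\kappa\sum_i\ell_i(\theta^*)$. Therefore
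\begin{equation}\label{eq_density}
g(\theta)\le\exp\Bigl(K+t\sum_{i=1}^nU_i\Bigr),
\qquad U_i=\kappa\,\ell_i(\theta^*)-\ell_i(\theta).
\end{equation}

\noindent\textit{Step 2: taking expectations.}
The $U_i$ are independent, with $|tU_i|\le1$ and
$U_i^2\le\kappa^2\ell_i(\theta^*)+\ell_i(\theta)$. Since $e^u\le1+u+u^2$ for
$|u|\le1$, we have $\E e^{tU_i}\le\exp(t\,\E U_i+t^2\,\E U_i^2)$. Hence
\begin{equation}\label{eq_mean}
\E\,g(\theta)\le
\exp\Bigl(K+nt\bigl[(\kappa+t\kappa^2)R^*-(1-t)R(\theta)\bigr]\Bigr).
\end{equation}
Our choice of $t$ gives $t(\kappa^2+\kappa+\delta)\le3t\kappa^2\le\delta$, and
so $\kappa+t\kappa^2\le(1-t)(\kappa+\delta)$. Thus
$\E\,g(\theta)\le e^{K-aF(\theta)}$, where
\[
a=nt(1-t),\qquad F(\theta)=R(\theta)-(\kappa+\delta)R^*.
\]
Multiply by the nonrandom number $e^{aF(\theta)}$ and integrate against $\pi$.
By Tonelli's theorem,
\begin{equation}\label{eq_moment}
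\E\int e^{aF}\,\dd\post\le e^K .
\end{equation}

Let $W$ be either $F(\hat\theta)$ or $\int F\,\dd\post$. Then
\eqref{eq_moment} bounds the expectation of $e^{aW}$ by $e^K$, directly in the
first case and through Jensen's inequality in the second. By Markov's
inequality, $W\le(K+\log(1/\epsilon))/a$ with probability at least
$1-\epsilon$. Finally,
$1/a\le3/(2nt)\le\max\{2/\lambda,\ 5\kappa^2/(\delta n)\}$.
\end{proof}

\subsection*{Proof of the slow and fast rates}

\begin{proof}[\bf Proof of Corollary~\ref{cor_rates}]
It suffices to compare $K$ with $S\Lambda$. Let $b=2+\log_2C_B$. As $D\ge2$,
$C_B\ge2$ and $L\ge3$, we have
\[
eT\le eLD(D+1)\le 2^L(D+1)^3\le M^L,\qquad M\le C_BD^2\le D^b .
\]
Using $2L\le3(L-1)$ and then $T\ge S$, we obtain
\[
K\le S\log(nD^{2bL})\le3bS\log(nD^{L-1})\le3bS\Lambda .
\]
Theorem~\ref{thm_main} with $\delta=C'$ now gives (i) with
$c=15b\kappa^2/C'$, and (ii) with $c'=3b\max\{3C+2,\ 5\kappa^2/C'\}$.
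\end{proof}

The next two remarks are not needed for the results above.

\begin{remark}\label{rk_event}
Suppose that the inequality in Assumption~\ref{as_hinge} holds only on an
event $\mathcal A$. Then \eqref{eq_density} holds with
$\mathbf 1_{\mathcal A}\,g$ in place of $g$. Step~2 shows that the probability
that $\mathcal A$ occurs and the bound fails is at most $\epsilon$.
\end{remark}

\begin{remark}
The constant $c'$ above grows as $C'\to0$. If \eqref{eq_noise} is assumed, the
same proof avoids this. Take $\lambda=2n/(3C+2)$ and $t=1/(4C+4C')$, so that
$nt\le\lambda$ and $t\kappa\le1$. Writing
$U_i=[\ell_i(\theta^*)-\ell_i(\theta)]+C'\ell_i(\theta^*)$ gives
$n^{-1}\sum_i\E U_i^2\le2C[R(\theta)-R^*]+2(C')^2R^*$. The bracket in
\eqref{eq_mean} may then be replaced by
\[
C'(1+2tC')R^*-(1-2tC)[R(\theta)-R^*]
\le-(1-2tC)\bigl[R(\theta)-(1+2C')R^*\bigr].
\]
So \eqref{eq_moment} holds with $\delta=C'$ and $a=nt(1-2tC)\ge nt/2$, and
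part (ii) holds with $c'=24b(C+C')$.
\end{remark}

\subsection*{Auxiliary lemma}

\begin{lemma}\label{lem_Z}
Let Assumption~\ref{as_act} hold and let $0<\lambda\le n$. For every sample and
every $\theta_0\in\Theta$,
\[
Z\ge e^{-K-\lambda r_n^h(\theta_0)} .
\]
\end{lemma}

\begin{proof}
Consider networks with parameters in $[-C_B,C_B]^T$. By induction
$\|x^{(k)}\|_\infty\le M^k$, since $C_BDM^{k-1}+C_B\le M^k$. Changing one
coefficient of layer $k$ by $u$ therefore moves $A_kx^{(k-1)}+b_k$ by at most
$M^{k-1}|u|$ in the norm $\|\cdot\|_\infty$. Each of the $L-k$ later maps
$z\mapsto A_j\rho(z)+b_j$ is $M$-Lipschitz in that norm, so the output moves by
at most $M^{L-1}|u|$. The hinge loss is $1$-Lipschitz, so changing the
coefficients one at a time gives
\begin{equation}\label{eq_lip}
|r_n^h(\theta)-r_n^h(\theta_0)|\le M^{L-1}\|\theta-\theta_0\|_1 .
\end{equation}

Choose a cube $Q_I$ containing $\theta_0$, and shrink it towards $\theta_0$:
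\[
N=(1-s)\theta_0+sQ_I,\qquad s=\frac1{nM^L}.
\]
By convexity $N\subset Q_I$, so $\pi(N)\ge s^S/\binom TS\ge(s/T)^S$. Every
$\theta\in N$ satisfies $\|\theta-\theta_0\|_1\le2C_BSs\le MSs$, and hence
$r_n^h(\theta)\le r_n^h(\theta_0)+S/n$ by \eqref{eq_lip}. As $\lambda\le n$,
\[
Z\ge\int_Ne^{-\lambda r_n^h}\,\dd\pi
\ge(s/T)^S\,e^{-S-\lambda r_n^h(\theta_0)}
=e^{-K-\lambda r_n^h(\theta_0)} .\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem[Alquier and Kengne(2024)]{kengne}
Alquier, P., Kengne, W. (2024). Minimax optimality of deep neural networks on
dependent data via PAC-Bayes bounds. arXiv:2410.21702.

\bibitem[Alquier et~al.(2016)]{arc}
Alquier, P., Ridgway, J., Chopin, N. (2016). On the properties of variational
approximations of Gibbs posteriors. \emph{Journal of Machine Learning
Research} 17. arXiv:1506.04091.

\bibitem[Blum and Kalai(1999)]{blum}
Blum, A., Kalai, A. (1999). Universal portfolios with and without transaction
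costs. \emph{Machine Learning} 35.

\bibitem[Catoni(2007)]{catoni}
Catoni, O. (2007). \emph{PAC-Bayesian Supervised Classification: The
Thermodynamics of Statistical Learning}. IMS Lecture Notes--Monograph Series
56. arXiv:0712.0248.

\bibitem[Ch\'erief-Abdellatif(2020)]{cherief}
Ch\'erief-Abdellatif, B.-E. (2020). Convergence rates of variational inference
in sparse deep learning. \emph{International Conference on Machine Learning}.

\bibitem[Cottet and Alquier(2018)]{cottet}
Cottet, V., Alquier, P. (2018). 1-bit matrix completion: PAC-Bayesian analysis
of a variational approximation. \emph{Machine Learning} 107.

\bibitem[Lecu\'e and Mendelson(2012)]{lecue}
Lecu\'e, G., Mendelson, S. (2012). General nonexact oracle inequalities for
classes with a subexponential envelope. \emph{Annals of Statistics} 40.
arXiv:1206.0871.

\bibitem[Mai(2024)]{mai}
Mai, T.~T. (2024). Misclassification bounds for PAC-Bayesian sparse deep
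learning. arXiv:2405.01304. Journal version: \emph{Machine Learning} (2025).

\bibitem[Maurer(2025)]{maurer}
Maurer, A. (2025). Generalization of the Gibbs algorithm with high probability
at low temperatures. arXiv:2502.11071.

\bibitem[Polson and Ro\v{c}kov\'a(2018)]{polson}
Polson, N.~G., Ro\v{c}kov\'a, V. (2018). Posterior concentration for sparse
deep learning. \emph{Advances in Neural Information Processing Systems} 31.

\bibitem[Schmidt-Hieber(2020)]{schmidt}
Schmidt-Hieber, J. (2020). Nonparametric regression using deep neural networks
with ReLU activation function. \emph{Annals of Statistics} 48.

\bibitem[Syring and Martin(2020)]{syring}
Syring, N., Martin, R. (2020). Gibbs posterior concentration rates under
sub-exponential type losses. arXiv:2012.04505.

\bibitem[Wang and Yang(2026)]{wang}
Wang, C., Yang, Y. (2026). PAC-Bayes bounds for Gibbs posteriors via singular
learning theory. arXiv:2604.17219.

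\bibitem[Zhivotovskiy(2017)]{zhiv}
Zhivotovskiy, N. (2017). Optimal learning via local entropies and sample
compression. arXiv:1706.01124.

\end{thebibliography}

\end{document}
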